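# A SHORT PROOF OF CONVERGENCE FOR ASYNCHRONOUS STOCHASTIC APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar's convergence theorem for asynchronous stochastic approximation with unbounded delays is derived from three short lemmas. Delays are handled by a constant cutoff, and max-norm nonexpansive maps by an argument on the diameter of an invariant set. No tracking estimate or perturbation theorem is used, and several of the original assumptions are dropped. In the Liapunov case the original statement needs a proviso, as an example shows.

**Key words.** asynchronous algorithms, stochastic approximation, communication delays, nonexpansive maps, invariant sets

**AMS subject classifications.** 62L20, 93E25

## 1. Introduction.

Many learning algorithms update a few components at a time, each with its own stepsizes and with outdated information about the others. The basic convergence result for such schemes is Borkar's [4, Theorem 3.1]. It says that bounded iterates approach the equilibria if every component asymptotically receives a positive share of the time. Part (a) treats systems with a Liapunov function, and part (b) treats maps that are nonexpansive in the max-norm.

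The proof in [4] first estimates update frequencies and stepsizes in order to control the delays. It then compares the algorithm with two auxiliary trajectories, and ends by invoking perturbation results from [3, 8]. Later treatments control delays by matching their moments to the decay of the stepsizes [6, 12, 13], or omit delays and use the theory of chain transitive sets [11, 16]. For nonexpansive maps, these routes still require a convergence theorem for the limiting equation, such as those of [3, 7]. The present proof differs in three respects.

1. Delays are cut off at a constant. It then suffices that the increments of the iterates tend to zero. The conditions of [4] on the sampling process, on the regularity of the stepsizes, and on the order of the delay moment are not needed for the main theorem.

2. The iterates are never compared with a solution of the limiting equation. We only pass to the limit backward in time, by the compactness method of Kushner and Clark [10].

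3. The nonexpansive case is proved in full. It rests on one inequality, (2.3), which shows that an extreme face of an invariant set, taken in its widest direction, is again invariant.

The only tools used for the main theorem are the convergence of $L_2$-bounded martingales, the Arzelà–Ascoli theorem, and weak compactness in $L_2$.

Part (b) is obtained under weaker hypotheses than in [4]. Part (a) is false as printed. We prove, under its hypotheses, an alternative that gives convergence whenever the values of the Liapunov function on the equilibria contain no interval. This is the usual proviso [1, 2], and section 4 shows that it cannot be omitted. We also recover the result on balanced stepsizes [4, Theorem 3.2], in the form given to it by the erratum [5].

Section 2 contains the assumptions and the lemma on nonexpansive maps. Section 3 proves convergence. Section 4 gives two counterexamples, on which nothing earlier depends. We first describe the algorithm.

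Let $I=\{1,\dots,d\}$, and let $\|\cdot\|$ be the max-norm on $R^d$. At time $n$ the components in a nonempty random set $Y_n\subset I$ are updated. Component $i$ has deterministic stepsizes $\{a(k,i)\}$, indexed by its own number of updates. Put
$$\nu(n,i)=\sum_{m=0}^n 1\{i\in Y_m\},\qquad \alpha_i(n)=a(\nu(n,i),i)\,1\{i\in Y_n\},$$
and $D_n=\mathrm{diag}(\alpha_1(n),\dots,\alpha_d(n))$. Starting from a given $X(0)\in R^d$, the algorithm is
$$X(n+1)=X(n)+D_nW(n),\tag{1.1}$$
$$W_i(n)=F_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n)),\xi(n)\big).$$
Here $\tau_{ij}(n)\in\{0,\dots,n\}$ are random delays and $\xi(n)$ is the noise. Let $Q$ be the event $\{\sup_n\|X(n)\|<\infty\}$.

## 2. Preliminaries.

Let $\mathcal F_n$ be generated by $X(m),Y_m$ for $m\le n$ and by $\tau_{ij}(m),\xi(m)$ for $m<n$. We assume the following throughout.

(H1) For each $i$, $a(n,i)\in(0,1)$, $\sum_n a(n,i)=\infty$, and $\sum_n a(n,i)^2<\infty$.

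(H2) There are $b,C>0$ such that $E[\tau_{ij}(n)^b\mid\mathcal F_n]\le C$ a.s. for all $i,j,n$.

(H3) $F$ is measurable and $\|F(x,\xi)-F(x',\xi)\|\le K\|x-x'\|$. Each $\xi(n)$ has law $\psi$ and is independent of $\mathcal F_n$, and $\int\|F(0,\xi)\|^2\psi(d\xi)<\infty$.

These are parts of (A1), (A3), and (A4) of [4], with two conventions of that paper made explicit. Independence from $\mathcal F_n$ is used in its Lemma 3.3. Square integrability is implicit in its Lemma 3.4, where the noise martingale is taken to have bounded increments.

Set $f(x)=\int F(x,\xi)\psi(d\xi)$, which is Lipschitz, and $J=\{x: f(x)=0\}$, which is assumed nonempty.

Next we define the time scale. Let $\alpha(n)=\sum_i\alpha_i(n)$ and $t_n=\sum_{m<n}\alpha(m)$. Some component is updated infinitely often, so $t_n\to\infty$. Each $a(k,i)$ is used at most once, so
$$\sum_n\alpha(n)^2\le C_0:=d\sum_{i,k}a(k,i)^2<\infty.\tag{2.1}$$
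Cut $[t_n,t_{n+1})$ into consecutive pieces of lengths $\alpha_1(n),\dots,\alpha_d(n)$. On the $i$th piece let $M(t)$ be the matrix with $1$ in position $(i,i)$ and zeros elsewhere. Then $\int_{t_n}^{t_{n+1}}M(t)\,dt=D_n$. The diagonal of $M(t)$ is exactly the process $\mu_t$ of [4].

Let $\mathcal D$ be the set of nonnegative diagonal matrices of trace $1$. Write $\mathcal D_+$ for those with positive diagonal entries, and $\mathcal D_a$ for those whose diagonal entries are at least $a>0$. The measurable maps $[0,\infty)\to\mathcal D$ form a compact metrizable space $U$ under weak convergence in every $L_2[0,T]$. A *limit point of $M$* is a limit in $U$ of shifts $M(s_k+\cdot)$ with $s_k\to\infty$. It is *$a$-thick* if its values lie in $\mathcal D_a$ almost everywhere (a.e.).

The theorem concerns two classes of systems.

*Case 1: $a$-robust strict Liapunov systems.* There is a continuously differentiable $V:R^d\to R$ such that $\nabla V(x)\cdot\Lambda f(x)<0$ for all $x\notin J$ and $\Lambda\in\mathcal D_a$.

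*Case 2: nonexpansive maps.* Here $f(x)=g(x)-x$, where $\|g(x)-g(x')\|\le\|x-x'\|$.

As in [11], we let the weights in the limiting equation range over a set. For $\mathcal M\subset\mathcal D$, an *$\mathcal M$-path* is a Lipschitz map $y:(-\infty,0]\to R^d$ such that, for a.e. $t$,
$$\dot y(t)=\Lambda(t)f(y(t)),\qquad \Lambda(t)=\mathrm{diag}(\lambda_1(t),\dots,\lambda_d(t))\in\mathcal M.\tag{2.2}$$
A nonempty compact set $\Gamma$ is *$\mathcal M$-invariant* if each of its points is the endpoint $y(0)$ of an $\mathcal M$-path lying in $\Gamma$.

**LEMMA 2.1.** *In Case 2, every $\mathcal D_+$-invariant set is contained in $J$.*

*Proof.* We first show that every invariant set meets $J$. Among its invariant subsets choose one, $\Gamma$, on which as many coordinates as possible are constant. Choose $p,q\in\Gamma$ and $i\in I$ with $p_i-q_i=\operatorname{diam}\Gamma$. Then $q_i\le x_i\le p_i$ for $x\in\Gamma$.

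We have $g_i(q)\le q_i$. Otherwise a path in $\Gamma$ ending at $q$ would have $\dot y_i>0$ a.e. near $0$, and hence $y_i(t)<q_i$ for small $t<0$. Therefore
$$g_i(x)\le g_i(q)+\|x-q\|\le q_i+\operatorname{diam}\Gamma=p_i,\qquad x\in\Gamma.\tag{2.3}$$
Let $y$ be a path in $\Gamma$ ending on the face $\Gamma'=\{x\in\Gamma:x_i=p_i\}$, and put $w=p_i-y_i\ge0$. By (2.3),
$$\dot w=-\lambda_i\,(g_i(y)-y_i)\ge-\lambda_iw\ge-w\quad\text{a.e.}$$
So $e^tw(t)$ is nonnegative, nondecreasing, and zero at $t=0$. Thus $w\equiv0$, and $\Gamma'$ is invariant. By the choice of $\Gamma$, the $i$th coordinate was already constant on $\Gamma$, which means that $\Gamma=\{p\}$. Now (2.2) gives $f(p)=0$.

Next, the distance to $J$ is nonincreasing along any path $y$. To see this, let $x^*\in J$ and $r(t)=\|y(t)-x^*\|$, a Lipschitz function. Take $t<0$ at which $r$ is differentiable and (2.2) holds. Choose $i$ and $\sigma=\pm1$ with $r(t)=\sigma(y_i(t)-x_i^*)$. The function $r-\sigma(y_i-x_i^*)$ has a minimum at $t$, so at that time
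$$\dot r=\sigma\dot y_i=\lambda_i\big(\sigma(g_i(y)-g_i(x^*))-r\big)\le0 .$$

It follows that the points of an invariant set that are farthest from $J$ form an invariant set. This set meets $J$ by the first part, so the largest distance is zero. □

The monotonicity of $r$, and the use of the faces of a cube centered at a fixed point, go back to [3, 7, 14]. Here the face is selected by the diameter instead. The passage to a minimal invariant set of diameter zero is in the spirit of Kirk [9].

## 3. Convergence.

We begin by removing the noise and the delays.

**LEMMA 3.1.** *Almost surely on $Q$, there is a bounded Lipschitz function $z:[0,\infty)\to R^d$ such that $z(t_n)-X(n)\to0$ and*
$$\dot z(t)=M(t)\big(f(z(t))+e(t)\big)\ \text{ a.e.},\qquad \lim_{t\to\infty}e(t)=0.\tag{3.1}$$

*Proof.* Let $R_n=\max_{m\le n}\|X(m)\|$. Then $\|W(n)\|\le KR_n+\|F(0,\xi(n))\|$, so $X(n)$ and $W(n)$ are square integrable by induction. Since $\alpha(n)$ is $\mathcal F_n$-measurable, (H3) and (2.1) give, for each integer $N\ge1$,
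$$E\sum_n\alpha(n)^2\|W(n)\|^2\,1\{R_n\le N\}\le C_0\int(KN+\|F(0,\xi)\|)^2\psi(d\xi)<\infty.\tag{3.2}$$
Hence $X(n+1)-X(n)\to0$ a.s. on $Q$.

Put $\hat W(n)=E[W(n)\mid\mathcal F_n]$ and $\zeta(n)=D_n(W(n)-\hat W(n))$. By (3.2), the variables $\zeta(n)1\{R_n\le N\}$ are the increments of an $L_2$-bounded martingale. Hence $\sum_n\zeta(n)$ converges a.s. on $Q$.

Now fix an integer $\ell\ge1$. For $n\ge\ell$,
$$\|W(n)-F(X(n),\xi(n))\|\le K\max_{0\le k\le\ell}\|X(n)-X(n-k)\|+2KR_n1\{\max_{i,j}\tau_{ij}(n)>\ell\}.$$
Condition on $\mathcal F_n$ and use (H2) and Markov's inequality:
$$\|\hat W(n)-f(X(n))\|\le K\max_{0\le k\le\ell}\|X(n)-X(n-k)\|+2KR_nd^2C\ell^{-b}.$$
Letting $n\to\infty$ and then $\ell\to\infty$ shows that $\hat W(n)-f(X(n))\to0$ a.s. on $Q$.

Define $z(0)=X(0)+\sum_n\zeta(n)$ and $\dot z(t)=M(t)\hat W(n)$ on $[t_n,t_{n+1})$. By (1.1),
$$z(t_n)-X(n)=\sum_{m\ge n}\zeta(m)\to0.$$
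The $\hat W(n)$ are bounded, so $z$ is Lipschitz. Since $t_{n+1}-t_n\to0$, the function $z$ is bounded, and $e(t):=\hat W(n)-f(z(t))$, $t\in[t_n,t_{n+1})$, tends to zero. □

The rest of the argument is deterministic. Fix a sample point at which Lemma 3.1 holds. Let $L$ be the set of limit points of $\{X(n)\}$. It is nonempty and compact, and it is also the set of limit points of $z(t)$ as $t\to\infty$.

**LEMMA 3.2.** *Suppose that every limit point of $M$ takes values in $\mathcal M$ a.e. Then each sequence $s_k\to\infty$ has a subsequence along which $z(s_k+\cdot)$ converges, locally uniformly on $(-\infty,0]$, to an $\mathcal M$-path in $L$. In particular, $L$ is $\mathcal M$-invariant.*

*Proof.* By the Arzelà–Ascoli theorem, weak compactness, and a diagonal choice, we may assume that, for every $T>0$, $z(s_k+\cdot)\to y$ uniformly on $[-T,0]$ and $M(s_k+\cdot)\to\Lambda$ weakly in $L_2[-T,0]$. The function $y$ is Lipschitz and lies in $L$.

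On $[0,T]$, the function $\Lambda(\cdot-T)$ agrees with any subsequential limit in $U$ of $M(s_k-T+\cdot)$. Thus $\Lambda(t)\in\mathcal M$ a.e.

Integrate (3.1) over $[s_k-T,s_k]$. After the shift by $s_k$, the factor $M$ is bounded and converges weakly, while the factor $f(z)+e$ converges uniformly to $f(y)$. So
$$y(0)-y(-T)=\int_{-T}^0\Lambda(t)f(y(t))\,dt$$
for all $T>0$, which is (2.2). For the last assertion, given $p\in L$, choose $s_k$ with $z(s_k)\to p$. □

**THEOREM 3.1.** *Under* (H1)–(H3), *the following hold at almost every sample point of $Q$.*

(a) *In Case 1, suppose that all limit points of $M$ are $a$-thick. Then either $X(n)\to J$, or the limit values of $V(X(n))$ form a nondegenerate interval contained in $V(J)$. In particular, $X(n)\to J$ if $V(J)$ has empty interior.*

(b) *In Case 2, suppose that all limit points of $M$ are $a$-thick for some $a>0$, or merely that they take values in $\mathcal D_+$ a.e. Then $X(n)\to J$.*

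*Proof.* In (b), $L$ is $\mathcal D_+$-invariant by Lemma 3.2, so $L\subset J$ by Lemma 2.1.

For (a), note that a $\mathcal D_a$-path $y$ with $y(0)\notin J$ has $\frac{d}{dt}V(y(t))<0$ a.e. near $0$. Thus
$$V(y(t))\le V(y(0))\text{ for all small }t<0\quad\Longrightarrow\quad y(0)\in J.\tag{3.3}$$
The set $V(L)$ consists of the limit values of the Lipschitz function $V(z(t))$, so it is a compact interval. If it is a single point, then (3.3) and the invariance of $L$ give $L\subset J$.

Otherwise let $c$ be an interior point of $V(L)$, and take another interior point $c'<c$. The function $V(z(t))$ rises from $c'$ to $c$ at arbitrarily late times, and each rise takes at least a fixed time $h>0$. The times at which these rises first reach $c$ give $s_k\to\infty$ with
$$V(z(s_k))=c,\qquad V(z(t))\le c\quad\text{on }[s_k-h,s_k].$$
The path supplied by Lemma 3.2 then satisfies the premise of (3.3), so $c\in V(J\cap L)$. As $V(J\cap L)$ is closed, it contains all of $V(L)$. □

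*Remark.* The set $V(J)$ has empty interior if, for example, $J$ is countable or $V$ is constant on $J$. Compactness of $J$ and growth of $V$ at infinity, both assumed in [4], were not used.

We turn to balanced stepsizes, where thickness can be verified. Only here are the sampling process and the regularity of the stepsizes involved. Let $A_i(n)=\sum_{k=0}^na(k,i)$, and consider the following conditions.

(B1) The $Y_n$ take values in a family $S$ of sets covering $I$. There are $\delta\in(0,1)$ and a strongly connected directed graph on $S$ such that $P(Y_{n+1}=G'\mid\mathcal F_n)\ge\delta$ a.s. on $\{Y_n=G\}$ for every edge $G\to G'$.

(B2) $A_i([xn])/A_i(n)\to1$ for all $i$ and $x\in(0,1)$, where $[\,\cdot\,]$ is the integer part.

(B3) $A_i(n)/\sum_jA_j(n)\to\beta_i>0$ for all $i$.

(B4) For each $h>0$ and $i,j\in I$, the ratio $\sigma_i(n,h)/\sigma_j(n,h)$ converges a.s. as $n\to\infty$, where
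$$\sigma_i(n,h)=\sum_{k=\nu(n,i)}^{\nu(m(n,h),i)}a(k,i),\qquad m(n,h)=\min\{m>n:t_{m+1}-t_n\ge h\}.$$

Conditions (B1) and (B2) follow from (A2) and (A1) of [4], and (B3) is its definition of balance. Condition (B4) is the one added in the erratum [5]. We state it as in [15, section 2.2], with stepsizes that may depend on $i$.

**THEOREM 3.2.** *Under* (H1)–(H3) *and* (B1)–(B4), *the only limit point of $M$ is a.s. the constant $\mathrm{diag}(\beta_1,\dots,\beta_d)$. Hence, a.s. on $Q$, the conclusion of Theorem 3.1(b) holds in Case 2, and that of Theorem 3.1(a) holds in Case 1 if $a\le\min_i\beta_i$.*

*Proof.* Let $\ell=|S|$. Given $\mathcal F_{k\ell}$, component $i$ is updated during $[k\ell,(k+1)\ell)$ with probability at least $\delta^\ell$. The strong law for bounded martingale differences gives $\liminf_n\nu(n,i)/n\ge\delta^\ell/\ell$ a.s.

Let $c_i(t)=\int_0^tM_{ii}(s)\,ds$. Then $c_i(t_n)=A_i(\nu(n-1,i))-a(0,i)$, so $c_i(t_n)/A_i(n)\to1$ by (B2). Since $\sum_ic_i(t)=t$, (B3) gives $c_i(t)/t\to\beta_i$, as in [4].

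Fix a rational $h>0$. For $t\in[t_n,t_{n+1})$ we have $c_i(t+h)-c_i(t)=\sigma_i(n,h)+o(1)$. These $d$ increments add up to $h$, so each converges by (B4). Averaging over $t=0,h,2h,\dots$ identifies the limit as $\beta_ih$. Thus every limit point $\Lambda$ of $M$ satisfies $\int_0^h\lambda_i(t)\,dt=\beta_ih$ for all rational $h>0$, and $\lambda_i=\beta_i$ a.e. □

## 4. Conclusions.

We close by showing why the statements above differ from those printed in [4]. In both examples $Y_n=I$, $F=f$, and there are no delays. Conditions (A2) and (A3) of [4] then hold trivially.

**1.** *The proviso on $V(J)$ cannot be omitted.* The obstruction is the familiar one of a cycle passing through a continuum of equilibria [1, section 6]. We show that unequal stepsizes can drive the iterates around such a cycle.

Write $x=(u,v)\in R^2\times\mathbb C=R^4$, and let $|\cdot|$ be the Euclidean norm. Define
$$Bu=(u_1-2u_2,\ u_1-u_2),\qquad q(u)=(u_1-u_2)^2+u_2^2,\qquad \omega(x)=|u|^4+(\operatorname{Im}v)^+,$$
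$$f^0(x)=\big(Bu-|u|^2u,\ \mathrm i\,\omega(x)v\big),\qquad V(x)=9q(u)+|v+1|^2.$$
Since $\nabla q\cdot Bu=0$ and $q(u)\ge|u|^2/3$,
$$\nabla V\cdot f^0=-18|u|^2q(u)-2\omega\operatorname{Im}v\le-(6-2|v|)|u|^4-2\big((\operatorname{Im}v)^+\big)^2.$$

Let $\Omega=[-2,2]^2\times\{|v|\le2\}$. Put $\chi(x)=(1-2\operatorname{dist}(x,\Omega))^+$, with the Euclidean distance, and
$$f=\chi f^0-(1-\chi)\nabla V.$$
Then $f$ is globally Lipschitz and equals $f^0$ on $\Omega$. The only zero of $\nabla V$ lies in $\Omega$. It follows that
$$J=\{u=0,\ |v|\le2,\ \operatorname{Im}v\le0\}$$
and that $\nabla V\cdot f<0$ outside $J$. The only member of $\mathcal D_{1/4}$ is a multiple of the identity, so the system is $\frac14$-robust. It satisfies (A4)–(A6) of [4].

Start at $u(0)=(1,0)$, $v(0)=1$, and let $\gamma_n=1/(n+n_0)$ with $n_0$ large. At time $n$ use the stepsize $(1+\epsilon_n)\gamma_n$ for $u_1$ and $\gamma_n$ for the other coordinates, where
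$$\epsilon_n=\frac1{1+[\theta_n]},\qquad\theta_n=\sum_{m<n}\arctan\big(\gamma_m\omega(X(m))\big).$$
These stepsizes are deterministic, nonincreasing, and between $\gamma_n$ and $2\gamma_n$. They therefore satisfy (A1) of [4].

The iterates stay in $\Omega$, by induction. Indeed, $Bu-|u|^2u$ points strictly inward on each side of $[-2,2]^2$, so small steps keep $u(n)$ in that square. The field is $O(|u|)$ there, so small steps also keep $u(n)\ne0$. Further,
$$v(n+1)=\big(1+\mathrm i\gamma_n\omega(X(n))\big)v(n),\qquad 0\le\omega\le66 .$$
Thus $\theta_n$ is an argument of $v(n)$, and $1\le|v(n)|^2\le\exp(66^2\sum_m\gamma_m^2)\le4$.

Suppose that $\theta_n$ is bounded. Then $\sum_n\gamma_n|u(n)|^4<\infty$, so $\liminf|u(n)|=0$. Also $\epsilon_n$ is eventually a constant $\epsilon>0$. The matrix $B_\epsilon=\mathrm{diag}(1+\epsilon,1)B$ has trace $\epsilon$ and determinant $1+\epsilon$, so its eigenvalues have positive real parts. Liapunov's equation gives a positive definite quadratic form $P$ with $\nabla P\cdot B_\epsilon u=|u|^2$. By convexity, for large $n$,
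$$P(u(n+1))\ge P(u(n))+\gamma_n\big(|u(n)|^2-O(|u(n)|^4)\big).$$
So the positive sequence $P(u(n))$ does not decrease while it is below some fixed level. Its increments tend to zero, so it stays away from zero. This contradicts $\liminf|u(n)|=0$.

Hence $\theta_n\to\infty$ and $\epsilon_n\to0$. The only limit point of $M$ is therefore one quarter of the identity, and (B1)–(B4) hold as well. But $\theta_{n+1}-\theta_n\to0$, so $\limsup\operatorname{Im}v(n)\ge1$. The iterates are bounded and do not converge to $J$, although every hypothesis of [4, Theorem 3.1(a)] holds. Here $V(J)=[0,9]$.

**2.** *Condition* (B4) *cannot be omitted, even in Case 2.* Let $g(x)=(-x_2,x_1)$ on $R^2$, so that $J=\{0\}$, and let $X(0)=(1,1)$. Fix a large $k_0$. Let $E_1$ and $E_2$ be the unions of the intervals $[k^2-k/2,\,k^2+k/2]$ over odd and even $k\ge k_0$, respectively. For $n\ge1$ put
$$a(n,i)=n^{-1}\exp\big(-\operatorname{dist}(\log n,E_i)\big).$$

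Call the steps with $k^2-k\le\log n<k^2+k$ phase $k$. In phase $k\ge k_0$, the stepsizes of one coordinate add up to $k+O(1)$, and those of the other to $O(ke^{-k/2})$. The stepsizes before phase $k_0$ add up to $O(k_0^2e^{-k_0/2})$. So $A_i(n)=k^2/4+O(k)$ in phase $k$, and the stepsizes are balanced. They satisfy (A1) of [4], because $a(n,i)\le1/n$ and $-\log a(n,i)$ is a nondecreasing Lipschitz function of $\log n$.

Each step is a linear map of norm $1$. Phase $k$ therefore acts, up to an error $O(ke^{-k/2})$ in operator norm, as $x\mapsto(-x_2,x_2)$ for odd $k$ and as $x\mapsto(x_1,x_1)$ for even $k$. Both maps have norm $1$ and send $\{-1,1\}^2$ into itself. For large $k_0$ all the errors add up to less than $1/2$. The iterates then stay in the unit ball, but have norm greater than $1/2$ at the end of every phase.

**3.** As in [4], all conclusions hold on the event $Q$. Proving that $P(Q)=1$ is a separate problem, for which we refer to [13, 16].
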